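\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\textup{regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Personalization with Limited Patience:\\ The Exact Regret Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform wants to serve a user at the highest level she tolerates. Her tolerance is an unknown linear function of $d$ observed covariates. The platform sees only whether it went too far, and she leaves for good once this has happened more than $k$ times. We determine the minimax regret over $T$ rounds for every $d$ and $k$, up to factors polynomial in $d$ and $k$. It is linear if $k<d$. Otherwise, writing $k+1=md+j$ with $0\le j<d$, it is of order $T^\alpha$ with $\alpha=2^{1-m}d/(d+j)$. This is also the exact trade-off between regret and the number of rejected offers in contextual pricing. We further find the order of the long-run loss caused by misspecification, and the regret, with its leading constant, when patience is geometric.
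\end{abstract}

\section{Introduction}

A platform usually finds out how much a user will put up with by going too far, and users forgive this only a few times. How well a service can be personalized therefore depends on patience as well as on time. We ask how much patience personalization needs.

\citet{JS} introduced a model for this situation, in which the user has a hidden threshold and abandons the platform when an action exceeds it. They showed that if the threshold is fixed and the first crossing is fatal, it is optimal not to learn at all. They proposed patience budgets and covariates as directions for further work.

The two directions belong together. With a fixed threshold, one forgiven crossing is enough to personalize: raise the action slowly until the user objects, then step back. But the throttling that a household accepts depends on the weather and the hour, and the number of notifications that a user accepts depends on what she is doing. A crossing then reveals her threshold only in the circumstances in which it occurred. The platform does not choose these circumstances, and has to decide on the spot which of them deserve one of its few mistakes.

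In Section~\ref{sec:model} we let the threshold be a linear function of $d$ covariates and let the user forgive $k$ crossings. Our main result is the exact exponent of the minimax regret for every pair $(d,k)$. Sublinear regret is possible if and only if $k\ge d$. With $k=d$ the regret is of order $T^{d/(d+1)}$. Regret $\sqrt T$ takes exactly $2d-1$ crossings, and every $d$ further crossings halve the exponent. We also show that an error of size $y$ in the linear model costs order $y^{1-d/(k+1)}$ per round.

Section~\ref{sec:learning} presents the policy and the matching lower bound. The policy is deterministic and never loses the user. The lower bound covers randomized policies that are willing to lose her.

Section~\ref{sec:geometric} returns to the geometric patience of \citet{JS}, where each crossing ends the relationship with a small probability. There the main result yields the asymptotic regret including its constant, which is an integer.

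\paragraph{Related work}
\citet{Rangi} add a patience budget to the abandonment model. Their thresholds are scalars, and they learn the distribution of thresholds across users. \citet{CaoSun} and \citet{BenPorat} also learn across a population of users who may depart. We consider what can be learned from a single user.

With unlimited patience our model is contextual pricing. In one dimension, \citet{KL} showed that the regret is $\Theta(\log\log T)$, using a search that squares its step size after each rejection. Our case $d=1$ is essentially that search stopped after $k$ rejections, a relative of the egg-dropping puzzle, and we claim no novelty for it. In $d$ dimensions, \citet{Cohen} and \citet{Lobel} obtained regret logarithmic in $T$, \citet{PS} obtained $O(d^4\log\log T)$, and \citet{Liu} obtained $O(d\log\log T+d\log d)$. In these bounds the number of rejections grows with $T$ and is controlled up to a constant factor at best. Under a fixed budget, a single wasted rejection changes the exponent. The usual lower bound, which runs $d$ separate one-dimensional problems, does not give the right exponent either.

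The closest work in technique is \citet{PS}. From them we take the use of all intrinsic volumes of the set of feasible parameters, cuts that reduce an intrinsic volume by a prescribed amount, and their cone lemma. What we add is an accounting that wastes no rejection, and a lower bound that meets it.

Trade-offs between the two kinds of mistakes in online classification go back to \citet{HLL}. Work on safe learning, such as \citet{Bennett} and \citet{SY}, avoids violations altogether by using feedback about the constraint that is available without violating it. Here a violation is the only source of upper bounds on the threshold.

\section{Patience model}
\label{sec:model}

This section defines the model and states the main results.

\subsection{Formal setup and notation}

Let $B$ be the Euclidean unit ball of $\reals^d$. The user has a hidden parameter $\theta\in B$. In round $t=1,\dots,T$ the platform observes covariates $c_t\in B$, and the threshold is
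\[
\theta_t=\ip{\theta}{c_t},
\]
which we assume to be nonnegative. The platform picks an action $x_t\ge0$. If $x_t\le\theta_t$, the action is \emph{accepted} and earns $x_t$. Otherwise it is a \emph{strike} and earns nothing. The platform observes only which of the two occurred. The user forgives $k$ strikes and leaves at strike $k+1$. We represent her departure by setting $x_t=0$ in all later rounds. With $d=1$, $c_t\equiv1$ and $k=0$, these are the dynamics of the fixed threshold model of \citet{JS}.

The \emph{loss} in round $t$ is $\theta_t-x_t\ind\{x_t\le\theta_t\}$, which lies in $[0,1]$. An \emph{environment} consists of $\theta$ and a rule that selects $c_t$ from the history. A policy knows $d$, $k$ and $T$, and may randomize. We compare it with a platform that knows the user:
\[
\regret_T(d,k)=\inf_{\text{policy}}\ \sup_{\text{environment}}\ \E\sum_{t=1}^T\bigl(\theta_t-x_t\ind\{x_t\le\theta_t\}\bigr).
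\]

\subsection{Optimal regret}

For $k\ge d-1$, write $k+1=md+j$ with integers $m\ge1$ and $0\le j<d$, and set
\begin{equation}\label{eq:alpha}
\tau=2^{m-1}\Bigl(1+\frac jd\Bigr),\qquad \alpha=\alpha(d,k)=\frac1\tau .
\end{equation}
For $k<d-1$ set $\alpha=1$. Table~\ref{tab} lists some values.

\begin{theorem}\label{thm:main}
For all $d\ge1$, $k\ge0$ and $T\ge1$,
\[
\frac{T^{\alpha}}{1536\,(k+2)^4\,d^{3/2}}\ \le\ \regret_T(d,k)\ \le\ 32\,(k+1)\,d^{3/2}\,T^{\alpha}.
\]
The upper bound is attained by a deterministic policy that never takes more than $k$ strikes. The lower bound, multiplied by $2^{-k}$, also holds for environments that fix the sequence of covariates before the first round.
\end{theorem}

The proofs of all results are in the appendix.

\begin{table}[h]
\centering
\begin{tabular}{cccccccccc}
\toprule
$k$ & 0&1&2&3&4&5&6&7&8\\
\midrule
$d=1$&1&1/2&1/4&1/8&1/16&1/32&1/64&1/128&1/256\\
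$d=2$&1&1&2/3&1/2&1/3&1/4&1/6&1/8&1/12\\
$d=3$&1&1&1&3/4&3/5&1/2&3/8&3/10&1/4\\
$d=4$&1&1&1&1&4/5&2/3&4/7&1/2&2/5\\
\bottomrule
\end{tabular}
\caption{The regret exponent $\alpha(d,k)$.}
\label{tab}
\end{table}

\paragraph{Required patience}
Let $\psi:[1,\infty)\to[0,\infty)$ agree with $\log_2$ at the powers of two and be linear in between. It is strictly increasing and concave, and
\begin{equation}\label{eq:psi}
\psi(1)=0,\qquad \psi(2b)=\psi(b)+1,\qquad k=d-1+d\,\psi(\tau).
\end{equation}
So for fixed $d$, $k$ and $a\in(0,1)$, regret $O(T^a)$ is attainable if and only if
\[
k\ \ge\ d-1+d\,\psi(1/a).
\]
The same statement holds for a seller in contextual pricing who may be rejected at most $k$ times.

Because the constants are polynomial, the theorem also covers budgets that grow with $T$. With $k=d\lceil\log_2\log_2T\rceil+d-1$ we have $T^\alpha\le2$, which recovers the known $\log\log T$ dependence. Conversely, for fixed $d$, polylogarithmic regret requires $k\ge(1-o(1))\,d\log_2\log T$.

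If the covariates were always coordinate vectors, $d$ separate searches would give the exponent $2^{-\lfloor k/d\rfloor}$. General covariates are polynomially harder whenever $k\ge d$ and $j\neq0$. At $k=d$ the two rates are $\sqrt T$ and $T^{d/(d+1)}$.

\paragraph{Discounting and other rewards}
\citet{JS} discount an infinite horizon by a factor $\gamma$. For $\gamma\ge1/2$, Theorem~\ref{thm:main} holds for the discounted sum of losses with $T=\lceil1/(1-\gamma)\rceil$, after dividing the lower bound by four. Indeed, each of the first $T$ rounds has weight at least $1/4$, and Proposition~\ref{prop:upper} below gives the upper bound. One can also use a known reward function $r$ with $r(0)=0$ and slopes between two positive constants, since this changes each loss by a bounded factor.

\paragraph{Robustness}
A linear model is only an approximation. Suppose that $\theta_t=\ip{\theta}{c_t}+\varepsilon_t\in[0,1]$, where the environment also chooses the errors $\varepsilon_t\in[-y,y]$, and $y$ is known. Write $\regret_T(d,k,y)$ for the minimax regret. If the covariate never changes, one strike brings the loss down to $O(y)$ per round. With changing covariates, no finite patience achieves this.

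\begin{theorem}\label{thm:noise}
Let $k\ge d$ and $0<y\le1$, and put $\Delta=y^{1-d/(k+1)}$. Then
\[
\frac{\Delta}{6\sqrt d\,(k+2)^2}\le\liminf_{T\to\infty}\frac{\regret_T(d,k,y)}T
\le\limsup_{T\to\infty}\frac{\regret_T(d,k,y)}T\le9\sqrt k\,\Delta .
\]
\end{theorem}

The upper bound uses the determinant argument that bounds the eluder dimension of linear functions \citep{RVR}. The lower bound reuses the covariates constructed for Theorem~\ref{thm:main}.

\section{Learning thresholds}
\label{sec:learning}

Throughout this section $R=T^\alpha$ is the target regret, so that $T=R^\tau$. A rough calculation explains the notation. Suppose the current threshold is known up to $R^{1-\beta}$. If $\beta\ge\tau$, the platform can play safely for all $T$ rounds. If $\beta<\tau$, it can afford this uncertainty for only $R^\beta$ rounds. An upward scan with that many steps ends in a strike and leaves uncertainty $R^{1-2\beta}$. A strike therefore doubles the exponent in the direction of the current covariate. The difficulty is to understand what it does in the other directions.

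\subsection{Shallow-cut strategy}

Assume $k\ge d$ and $T\ge2$. For a compact convex set $K$, let $V_i(K)$ be its $i$th intrinsic volume, a constant multiple of the mean volume of its $i$-dimensional projections. We use the normalization
\[
U_i(K)=i!\,\rho^{-i}\,V_i(K),\qquad \rho=\sqrt{2\pi d},\qquad i=1,\dots,d.
\]
Given $c_t$ and a level $x$, let $K^+(x)$, $K^-(x)$ and $K^0(x)$ be the parts of $K$ on which $\ip{\cdot}{c_t}$ is at least, at most, and exactly $x$.

The policy maintains a set $K\ni\theta$ and exponents $b_1\le\dots\le b_d$. Initially $K=B$ and every $b_i=1$. Put
\[
\ell_i=R^{1-b_i},\qquad u_i=\ell_1\cdots\ell_i,\qquad b_{d+1}=\infty,\qquad \ell_{d+1}=0 .
\]
One may think of $K$ as being no larger than a box with sides $\ell_1\ge\dots\ge\ell_d$. Round $t$ proceeds as follows.

\begin{enumerate}
\item Replace $K$ by $K^+(0)$. Let $[\underline x,\overline x]$ be the range of $\ip{\cdot}{c_t}$ on $K$, and let $\omega=(\overline x-\underline x)/(4\rho)$.
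\item If $\omega\le R/T$, play $\underline x$ and end the round. We call such a round \emph{safe}.
\item Otherwise \emph{probe}. Define $q$ and $\beta$ by $q=\omega/R=R^{-\beta}$, and play the largest $x\in[\underline x,\overline x]$ such that
\begin{equation}\label{eq:cut}
U_i(K)-U_i(K^+(x))\le\tfrac12\,q\,u_i\qquad\text{for all }i=1,\dots,d .
\end{equation}
\item If $x$ is accepted, replace $K$ by $K^+(x)$.
\item If $x$ is a strike, replace $K$ by $K^-(x)$. Let $h$ be the largest index with $b_h\le\beta$.
\begin{itemize}
\item[(a)] If $b_{h+1}\ge2\beta$, replace $b_h$ by $b_h+\beta$.
\item[(b)] If $b_{h+1}<2\beta$, replace $(b_h,b_{h+1})$ by $(b_h+b_{h+1}-\beta,\ 2\beta)$.
\end{itemize}
Then sort the exponents.
\end{enumerate}

\begin{lemma}\label{lem:invariant}
The policy is well defined, and every probe has $b_1\le\beta<\tau$. After each step that the policy completes, the following hold.
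\begin{itemize}
\item[(i)] $\theta\in K$, and $U_i(K)\le u_i$ for $i=1,\dots,d$.
\item[(ii)] $1\le b_i<2\tau$ for $i=1,\dots,d$.
\item[(iii)] $\sum_{i=1}^d\psi(b_i)$ is at least the number of strikes so far.
\end{itemize}
\end{lemma}

The reason for (iii) is visible in case (b). The update first moves two exponents towards each other, which cannot lower a concave sum. It then doubles one of them, which adds one.

The lemma accounts for the formula \eqref{eq:alpha}. At a probe, one exponent is below $\tau$ and the other $d-1$ are below $2\tau$. Hence the number of earlier strikes is less than
\begin{equation}\label{eq:count}
\psi(\tau)+(d-1)\,\psi(2\tau)=k .
\end{equation}

\begin{prop}\label{prop:upper}
In every environment, and over any number of rounds, the policy takes at most $k$ strikes. Each safe round loses at most $4\rho R/T$, and the accepted probes lose at most $8\rho dkR$ in total.
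\end{prop}

\subsection{Lower bound}

The case $d=k=2$ shows the idea. Repeating the covariate $e_2$ forces a strike, and leaves $\theta$ in a rectangle of size about $1\times R^{-1}$. The environment now tilts the covariate by an angle $R^{-1/2}$, so that the threshold is uncertain by $R^{-1/2}$. If $TR^{-1/2}\gg R$, this forces a second strike. But even the exact value of the new threshold confines $\theta$ only to a segment of length $R^{-1/2}$, so the covariate $e_1$ forces a third. Two strikes can thus suffice only if $R\gtrsim T^{2/3}$.

In general the environment presents \emph{blocks}. Block $i$ repeats a direction $a_i$ for about $R^{\beta_i}$ rounds. A policy that takes $s_i$ strikes in the block typically learns the threshold no more precisely than $R^{1-(s_i+1)\beta_i}$. For each block we need a perturbation $v_i$ of $\theta$ that matters in that block and was too small to notice in the earlier ones.

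\begin{lemma}\label{lem:chain}
Let $k\ge d-1$, let $\tau$ be as in \eqref{eq:alpha}, and let $R\ge1$ be arbitrary. Consider a game in which we name triples $(a_i,\beta_i,v_i)$, and an opponent answers each with an integer $s_i\ge1$. There is a strategy that, as long as $s_1+\dots+s_{i-1}\le k$, names a triple with these properties: $a_i\in[0,1]^d$ has at most two nonzero entries, $1\le\beta_i\le\tau$, $\ip{v_i}{a_i}=R^{1-\beta_i}$, and
\begin{equation}\label{eq:hidden}
\|v_i\|_\infty\le1,\qquad |\ip{v_i}{a_h}|\le R^{1-(s_h+1)\beta_h}\quad\text{for all }h<i .
\end{equation}
\end{lemma}

The strategy spends $j$ strikes on making $j$ directions thin. It then uses tilts to spread this progress evenly, so that $d$ directions each have exponent $1+j/d$ and each cost $m$ more strikes. The device of repeatedly pairing a side that is too long with one that is too short comes from the geometric mean decomposition of a matrix \citep{GMD}. Here it must also withstand a policy that takes several strikes in one block.

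\begin{prop}\label{prop:lower}
Let $k\ge d-1$, $0<\eta\le1/(4(k+2))$ and $T^\alpha\ge1/\eta$, and put $T_0=(k+1)\eta T$. There are a distribution of $\theta$ and a covariate rule with the following properties.
\begin{itemize}
\item[(i)] The rule can produce at most $2^k$ covariate sequences, and $\theta_t\ge1-\eta$ whenever $t>T_0$.
\item[(ii)] Let any policy face a user who never leaves. With probability at least $1-2(k+2)\eta$, by time $T_0$ it has either taken $k+1$ strikes or lost at least $\eta^4T^\alpha/(3d^{3/2})$.
\end{itemize}
\end{prop}

\section{Geometric patience}
\label{sec:geometric}

A platform will rarely know the user's budget. In the feedback model of \citet{JS}, she stays after each strike with a known probability $p$, independently of everything else. Write $\regret^{\mathrm{geo}}_T(d,p)$ for the minimax regret when this rule replaces the budget. An early strike now costs up to $(1-p)T$ in expectation, and the platform has to choose how many to risk.

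\begin{theorem}\label{thm:geo}
Fix $d$ and $\lambda\in(0,1)$ such that $d\,\psi(1/(1-\lambda))$ is not an integer, and let $1-p=T^{-\lambda}$. Then, as $T\to\infty$,
\[
\regret^{\mathrm{geo}}_T(d,p)=(k^*+o(1))\,(1-p)\,T,\qquad
k^*=d+\Bigl\lfloor d\,\psi\Bigl(\frac1{1-\lambda}\Bigr)\Bigr\rfloor .
\]
The shallow-cut strategy with budget $k^*$ attains this regret.
\end{theorem}

So it is asymptotically optimal for the platform to impose a fixed budget on itself and to stop learning once that budget is spent. This is a minimax counterpart, with covariates, of the partial learning found by \citet{JS}. The budget is $d$ for small $\lambda$, and it rises in unit steps as users become more forgiving.

\section{Conclusion}

We have determined how the regret of personalization depends on the number of mistakes that a user forgives. Each covariate requires one forgiven mistake before the regret can be sublinear. From then on every additional mistake improves the exponent, according to \eqref{eq:alpha}. Patience also governs how strongly errors in the model are amplified, and the same exponents tell the platform when to stop learning if patience is random.

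\subsection{Further directions}

\paragraph{Random covariates}
Our lower bound uses covariates that arrive in a carefully chosen order. Under independent covariates the platform can wait for a convenient one, and the exponents may be smaller.

\paragraph{Constants and computation}
The two bounds in Theorem~\ref{thm:main} differ by a polynomial in $d$ and $k$. The policy evaluates intrinsic volumes exactly, and we have not analyzed the running time of an approximate version.

\paragraph{Many users}
If the parameters of a population lie near a subspace of low dimension, a platform might use early users to reduce the patience it asks of later ones.

\appendix

\section{Proofs}

\subsection{Upper bound}

We use the following standard facts \citep[Chapter 4]{Schneider}. On nonempty compact convex sets, each $V_i$ is nonnegative, monotone under inclusion and continuous in the Hausdorff metric. It is also additive, so that
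\begin{equation}\label{eq:add}
U_i(K^+(x))+U_i(K^-(x))=U_i(K)+U_i(K^0(x))\qquad\text{for }x\in[\underline x,\overline x].
\end{equation}
The first intrinsic volume of a segment is its length, and $V_d$ is volume. Finally $V_i(B)=\binom di\kappa_d/\kappa_{d-i}$, where $\kappa_n$ is the volume of the unit ball of $\reals^n$. Log-convexity of the gamma function gives $n\kappa_n/\kappa_{n-1}\le\sqrt{2\pi n}$. Hence $i!\,V_i(B)=\prod_{n=d-i+1}^d n\kappa_n/\kappa_{n-1}\le\rho^i$, that is, $U_i(B)\le1$.

We also use the cone lemma of \citet[Lemma 13]{PS}. Let $L$ be a compact convex subset of a hyperplane of $\reals^d$, and let $S$ be the convex hull of $L$ and a point at distance $D$ from that hyperplane. Then $V_{i+1}(S)\ge D\,V_i(L)/(i+1)$ for $0\le i<d$.

Suppose that $\overline x-\underline x=4\rho\omega>0$ and $x\in[\underline x,\overline x]$. As $\|c_t\|\le1$, the set $K$ contains a segment of length at least $4\rho\omega$. It also contains a point at distance at least $2\rho\omega$ from the hyperplane $\ip{\cdot}{c_t}=x$. Therefore
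\begin{equation}\label{eq:slice}
\omega\le U_1(K),\qquad U_i(K^0(x))\le\frac{U_{i+1}(K)}{2\omega}\ \ \text{for }i<d,\qquad U_d(K^0(x))=0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
We first check that $x\mapsto K^+(x)$ is continuous on $[\underline x,\overline x]$. For $x<x'$ we have $K^+(x')\subseteq K^+(x)$, and the homothety of ratio $(\overline x-x')/(\overline x-x)$ about a point of $K^+(\overline x)$ maps $K^+(x)$ into $K^+(x')$. This gives continuity below $\overline x$. At $\overline x$, use that decreasing compact sets converge to their intersection. Since \eqref{eq:cut} holds at $\underline x$, it has a largest solution $x$. Moreover, if $x<\overline x$, then \eqref{eq:cut} is an equality for some $i$.

Claims (i)--(iii) hold initially. No step removes $\theta$ from $K$. Steps 1--4 at most shrink $K$ and leave the exponents alone, so they preserve the claims. At a probe, \eqref{eq:slice} and (i) give
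\[
R^{1-\tau}=R/T<\omega=R^{1-\beta}\le u_1=R^{1-b_1}.
\]
So $b_1\le\beta<\tau$, and the index $h$ exists. It remains to consider step 5. Below, $b_i$, $\ell_i$ and $u_i$ denote the values before this step.

\emph{Claim (i).} By \eqref{eq:add}, \eqref{eq:cut} and \eqref{eq:slice},
\begin{equation}\label{eq:strike}
U_i(K^-(x))\le\frac{q\,u_i}2+\frac{u_i\ell_{i+1}}{2\omega}\le u_i\max\Bigl\{q,\frac{\ell_{i+1}}\omega\Bigr\}.
\end{equation}
The new value of $u_i$ is the product of the $i$ largest new lengths. It therefore suffices to bound $U_i(K^-(x))$ by the product of some $i$ new lengths. We index the new lengths as they stand before sorting. For $i<h$ the first $i$ lengths are unchanged, and $U_i(K^-(x))\le U_i(K)\le u_i$. Now let $i\ge h$.

In case (a), $\ell_{i+1}\le\ell_{h+1}\le R^{1-2\beta}=q\omega$, so the right side of \eqref{eq:strike} is $qu_i$. The update replaces $\ell_h$ by $q\ell_h$, so this is the product of the first $i$ new lengths.

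In case (b), the update replaces $(\ell_h,\ell_{h+1})$ by $(\ell_h\ell_{h+1}/\omega,\ q\omega)$. Suppose first that the maximum in \eqref{eq:strike} is $\ell_{i+1}/\omega$. Then $i<d$ and the bound is $u_{i+1}/\omega$, which is the product of the first $i+1$ new lengths with $q\omega$ left out. Otherwise the maximum is $q$. Then $i\ge h+1$, because $\ell_{h+1}>q\omega$ in this case. The bound $qu_i$ is then the product of the first $i$ new lengths.

\emph{Claims (ii) and (iii).} In case (a), $2b_h\le b_h+\beta\le2\beta<2\tau$. This gives (ii), and also $\psi(b_h+\beta)\ge\psi(b_h)+1$. In case (b), both $\beta$ and $b_h+b_{h+1}-\beta$ lie in $[b_h,b_{h+1}]$, and $2\beta<2\tau$. This gives (ii). By \eqref{eq:psi} and concavity,
\[
\psi(b_h+b_{h+1}-\beta)+\psi(2\beta)=\psi(b_h+b_{h+1}-\beta)+\psi(\beta)+1\ge\psi(b_h)+\psi(b_{h+1})+1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
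In a safe round the action is accepted, because $\theta\in K$, and the loss is at most $\overline x-\underline x\le4\rho R/T$. By Lemma~\ref{lem:invariant} and \eqref{eq:count}, every probe is preceded by fewer than $k$ strikes. So there are at most $k$ strikes, and the accepted probes fall into at most $k$ epochs, indexed by the number of earlier strikes.

Within an epoch the $u_i$ are constant, and $\Phi=\sum_{i=1}^dU_i(K)/u_i$ is nonincreasing with values in $[0,d]$. An accepted probe with $x=\overline x$ loses nothing. An accepted probe with $x<\overline x$ has equality in \eqref{eq:cut} for some $i$, so it lowers $\Phi$ by at least $q/2$. Its loss is at most $4\rho\omega=4\rho Rq$, and hence at most $8\rho R$ times the decrease in $\Phi$. The accepted probes of one epoch therefore lose at most $8\rho dR$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
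If $k<d$ or $T=1$, always play $0$. Otherwise Proposition~\ref{prop:upper} shows that the user never leaves and that the total loss is at most $k+4\rho R+8\rho dkR\le32\,k\,d^{3/2}R$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Put $\sigma=1+j/d\in[1,2)$, so that $\tau=2^{m-1}\sigma$. Call a vector \emph{hidden} if it satisfies \eqref{eq:hidden} with respect to all triples named so far.

Suppose that $v$ is hidden and $\ip va=R^{1-\beta}$. A \emph{run from} $(a,\beta,v)$ names this triple, receives an answer $s$, replaces $(\beta,v)$ by $((s+1)\beta,\ R^{-s\beta}v)$, and repeats. The new vector is hidden, and its inner product with $a$ is $R^{1-(s+1)\beta}$, as the next triple requires. Since $s+1\le2^s$, the exponent after answers totalling $s'$ is at most $2^{s'}$ times the initial one. These replacements are local to the run.

The strategy has stages $n=1,\dots,d$. At the start of stage $n$ we maintain the following.
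\begin{itemize}
\item All directions $a_i$ named so far are supported on coordinates $1,\dots,n$.
\item We hold a hidden vector $v$, supported on the same coordinates, that is orthogonal to the direction of every earlier run.
\item We hold $f\in\{e_1,\dots,e_n\}$ and $g\in[1,2)$ with $\ip vf=R^{1-g}$.
\end{itemize}
Initially $v=f=e_1$ and $g=1$. For $n<d$ the vector $e_{n+1}$ is hidden, and the stage has one of two types.

\emph{Type I, if $g\ge\sigma$.} Let $a=f+R^{1-\sigma}e_{n+1}$. Make a run from $(a,\sigma,e_{n+1})$ until the answers in this stage total at least $m$. Every exponent named is at most $2^{m-1}\sigma=\tau$. Then set
\[
v'=R^{\sigma-g}e_{n+1}-v,\qquad f'=e_{n+1},\qquad g'=g+1-\sigma\in[1,2).
\]
We have $\ip{v'}{a}=0$, $\|v'\|_\infty\le1$ and $\ip{v'}{f'}=R^{1-g'}$. On the directions of earlier stages, $v'$ acts as $-v$. So the invariant is preserved.

\emph{Type II, if $g<\sigma$.} First name the \emph{preparatory} triple $(e_{n+1},1,e_{n+1})$, and let $s$ be the answer. The new constraint is $|\ip{\cdot}{e_{n+1}}|\le R^{-s}$, so $v$ is still hidden. Let $a=R^{g-s\sigma}f+e_{n+1}$, so that $\ip va=R^{1-s\sigma}$. Make a run from $(a,s\sigma,v)$ until the answers in this stage, including $s$, total at least $m+1$. The run is empty if $s>m$. When the stage total is $s+s'\le m$, the next exponent is at most $2^{s'}s\sigma\le2^{s+s'-1}\sigma\le\tau$. Then set
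\[
v'=R^{\sigma-2}\bigl(v-R^{1-s\sigma}e_{n+1}\bigr),\qquad f'=f,\qquad g'=g+2-\sigma\in[1,2).
\]
Again $\ip{v'}a=0$, $\|v'\|_\infty\le1$ and $\ip{v'}{f'}=R^{1-g'}$. On the directions of earlier stages, $v'$ acts as $R^{\sigma-2}v$, and $R^{\sigma-2}\le1$. Finally,
\[
|\ip{v'}{e_{n+1}}|=R^{-s-(s-1)(\sigma-1)}\le R^{-s}.
\]
So the invariant is preserved.

\emph{Stage $d$.} If $j'$ of the first $d-1$ stages had type II, then at this point
\[
g=1+(d-1)(1-\sigma)+j'=\sigma+j'-j .
\]
Both $g$ and $\sigma$ lie in $[1,2)$, so $j'=j$ and $g=\sigma$. Make a run from $(f,\sigma,v)$ until its answers total at least $m$. As in type I, every exponent named is at most $\tau$.

The strategy runs out of triples only after the answers total at least $md+j=k+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $R=T^\alpha$, let $\xi$ be uniform on $[0,1]^d$, and put
\[
\theta=\bigl((1-\eta)\one+\eta\xi\bigr)/\sqrt d\ \in B,
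\]
where $\one$ is the all-ones vector. The covariate rule follows Lemma~\ref{lem:chain}. Block $i$ consists of $N_i=\lfloor\eta R^{\beta_i}\rfloor$ rounds with $c_t=a_i/\sqrt2$, and the answer $s_i$ is the number of strikes in the block. Block $i$ is the last one if $s_i=0$ or $s_1+\dots+s_i>k$. After the last block, $c_t=\one/\sqrt d$.

There are at most $k+1$ blocks, and $\eta R^{\beta_i}/2\le N_i\le\eta T$. So the blocks end by time $T_0$, and afterwards $\theta_t\ge1-\eta$. The covariate sequence is determined by the answers to all blocks but the last. These form a possibly empty list of positive integers with sum at most $k$, and there are $2^k$ such lists. This proves (i).

For (ii), condition on the internal randomness of the policy. The past pattern of strikes then determines the next covariate and action. In block $i$ the threshold is an affine function of $z_i=\ip{\xi}{a_i}$ with slope $\eta/\sqrt{2d}$. We measure the actions in this block on the scale of $z_i$. Put $\delta=\eta/d$ and
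\[
\mu_i(0)=\eta\delta R^{1-\beta_i},\qquad \mu_i(s)=\delta R^{1-(s+1)\beta_i}\quad\text{for }s\ge1 .
\]
Call block $i$ \emph{regular} if all its actions are at distance more than $\mu_i(s_i)$ from $z_i$. Let $E_i$ be the event that $\xi\in[\delta,1-\delta]^d$, that block $i$ takes place, and that it is the first block that is not regular. We claim that $\Pr(E_i)\le2\eta$.

Fix a pattern of strikes for blocks $1,\dots,i-1$ after which block $i$ takes place. It determines $(a_i,\beta_i,v_i)$. Let $C\subseteq[0,1]^d$ be the convex set of those $\xi$ that produce this pattern. Consider a line parallel to $v_i$, parametrized by $z_i$, that contains a point $\xi\in C\cap E_i$.

First, $C$ meets the line in a long interval. For $|\zeta|\le\delta$, the point $\xi+\zeta v_i$ lies in the cube. By \eqref{eq:hidden}, passing to this point changes each earlier $z_h$ by at most $\mu_h(s_h)$. The earlier blocks are regular at $\xi$, so by induction over the rounds no outcome in them changes. Hence $\xi+\zeta v_i\in C$, and the interval has length at least $2\delta R^{1-\beta_i}$.

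Second, few points of this interval make block $i$ irregular. There are $\binom{N_i}s$ patterns for the block with $s$ strikes, and each determines the actions in the block. A value $z_i$ that produces a given pattern lies between its largest accepted action and its smallest rejected action. The block is irregular only if $z_i$ is within $\mu_i(s)$ of one of these two, and for $s=0$ there is no rejected action. The irregular values therefore have total length at most
\[
\mu_i(0)+\sum_{s\ge1}\frac{(\eta R^{\beta_i})^s}{s!}\,2\mu_i(s)
=2\delta R^{1-\beta_i}\Bigl(\frac\eta2+\exp(\eta)-1\Bigr)\le2\eta\cdot2\delta R^{1-\beta_i}.
\]

So on every line parallel to $v_i$, the event $E_i$ occupies at most a fraction $2\eta$ of $C$. By Fubini's theorem, $\Pr(E_i\cap C)\le2\eta\Pr(C)$. The sets $C$ for different patterns are disjoint, and summing over them proves the claim.

Also $\Pr(\xi\notin[\delta,1-\delta]^d)\le2\eta$. Hence all blocks are regular with probability at least $1-2(k+2)\eta$. In that case either the blocks contain $k+1$ strikes, or the last block $i$ is regular and has no strike. The loss in such a block is at least
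\[
N_i\,\mu_i(0)\,\frac{\eta}{\sqrt{2d}}\ \ge\ \frac{\eta^4R}{2\sqrt2\,d^{3/2}}\ \ge\ \frac{\eta^4R}{3d^{3/2}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $k<d-1$, use only the first $k+1$ coordinates; the exponent is still $1$. So assume $k\ge d-1$, and let $\eta=1/(4(k+2))$. The claimed bound is $\eta^4T^\alpha/(6d^{3/2})$.

If $T^\alpha<1/\eta$, this is less than $1/4$. With $c_t\equiv e_1$ and $\theta$ uniform on $\{e_1/2,e_1\}$, every policy has expected loss at least $1/4$ in the first round.

Otherwise apply Proposition~\ref{prop:lower}, extending the policy arbitrarily beyond $k+1$ strikes. The real interaction agrees with the one in the proposition until the user leaves. So with probability at least $1/2$, either the policy loses at least $\eta^4T^\alpha/(3d^{3/2})$, or the user leaves by time $T_0\le T/4$. In the second case the loss is at least $(1-\eta)(T-T_0)\ge T/2$, which is larger. This proves the bound on average over $\theta$, and hence for some $\theta$.

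For the last statement, fix $\theta$ and the randomness of the policy. The total loss against the covariate rule equals the total loss against the fixed sequence that the rule produces. Losses are nonnegative, so this is at most the sum of the total losses against all sequences the rule can produce. There are at most $2^k$ of them. Taking expectations, one of them causes at least $2^{-k}$ times the bound.
\end{proof}

\subsection{Robustness}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\emph{Upper bound.} Let $w=7\sqrt k\,\Delta$ and start with $K=B$. In round $t$, intersect $K$ with $\{\ip{\cdot}{c_t}\ge-y\}$, and let $[\underline x,\overline x]$ be the range of $\ip{\cdot}{c_t}$ on $K$. If $\overline x-\underline x\le w$, play $\max\{\underline x-y,0\}$. This is accepted and loses at most $w+2y\le9\sqrt k\,\Delta$. Otherwise probe with the action $\underline x+2y$. If it is accepted, replace $K$ by $K^+(\underline x+y)$, and if not, by $K^-(\underline x+3y)$. All these updates keep $\theta$ in $K$.

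At each accepted probe, pick a point of $K^0(\underline x)$ before the update. It is at distance at least $y$ from all later sets $K$. These points are thus $y$-separated in $B$, so there are at most $(1+2/y)^d$ accepted probes, whatever $T$ is. It remains to show that no probe follows the $k$th strike.

Suppose that one does, and relabel the covariates of the first $k$ strikes and of this probe as $c_1,\dots,c_{k+1}$. In each of these rounds, the difference of two suitable points of $K$ is a vector $v_i$ with
\[
\|v_i\|\le2,\qquad\ip{v_i}{c_i}>w,\qquad|\ip{v_i}{c_h}|\le3y\quad\text{for }h<i .
\]
Let $A_i=I+(ky^2)^{-1}\sum_{h<i}c_hc_h^\top$. Then $v_i^\top A_iv_i\le13$, so the Cauchy--Schwarz inequality gives $c_i^\top A_i^{-1}c_i>w^2/13$. Hence
\[
\frac{\det A_{i+1}}{\det A_i}=1+\frac{c_i^\top A_i^{-1}c_i}{ky^2}>\frac{w^2}{13ky^2}>3\,y^{-2d/(k+1)} .
\]
Thus $\det A_{k+2}>3^{k+1}y^{-2d}$. But every eigenvalue of $A_{k+2}$ is at most $3/y^2$, and $d\le k$. This is a contradiction.

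\emph{Lower bound.} Write $k+1=md+j$ and $\sigma=1+j/d$ as before. Put $R=y^{-d/(k+1)}$, so that $\Delta=Ry=R^{2-m-\sigma}$. Play the strategy of Lemma~\ref{lem:chain} for the budget $d+j-1$, with every answer equal to $1$. It names $j$ preparatory triples $(e_n,1,e_n)$ and makes $d$ runs, each with a single triple $(a,\sigma,v)$. Keeping their order, replace each preparatory triple by the pair $(\Delta e_n,e_n)$, and each run by the $m$ pairs $(R^{l-m}a,\ R^{1-l}v)$ for $l=1,\dots,m$. This gives $k+1$ pairs $(a_i,v_i)$ with $\|v_i\|_\infty\le1$ and
\[
\ip{v_i}{a_i}=\Delta,\qquad|\ip{v_i}{a_h}|\le\Delta/R=y\quad\text{for }h<i .
\]
The inequality holds by \eqref{eq:hidden} if pair $h$ is preparatory, by orthogonality if it comes from an earlier run, and by the choice of scaling if it comes from the same run as pair $i$.

Let $N=\lfloor T/(k+2)\rfloor$. Present $a_i/\sqrt2$ for a block of $N$ rounds, for $i=1,\dots,k+1$, and then present $\one/\sqrt d$. Environment $0$ has $\theta=\one/(2\sqrt d)$ and no errors. Environment $i\ge1$ has $\theta=(\one+v_i)/(2\sqrt d)$. Before block $i$ it uses errors of size at most $y$ to match the thresholds of environment $0$, and from then on it has no errors. All thresholds lie in $[0,1]$. In block $i$, the threshold of environment $i$ exceeds that of environment $0$ by $\Delta/\sqrt{8d}$.

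Run any policy in environment $0$. If with probability at least $1/2$ every block has a strike, then the user's departure costs at least $N/4$ in expectation. Otherwise some block $i$ has no strike with probability at least $1/(2(k+1))$. On that event, with the same internal randomness, the policy plays the same actions in environment $i$ up to the end of block $i$. There it loses at least $N\Delta/\sqrt{8d}$. In both cases some environment causes expected loss at least $N\Delta/(2(k+1)\sqrt{8d})$. Divide by $T$ and let $T\to\infty$.
\end{proof}

\subsection{Geometric patience}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
By \eqref{eq:psi} and the assumption on $\lambda$,
\[
\alpha(d,k^*)<1-\lambda<\alpha(d,k^*-1).
\]
Note also that $(1-p)T=T^{1-\lambda}$.

The shallow-cut strategy with budget $k^*$ takes at most $k^*$ strikes, so the user leaves with probability at most $k^*(1-p)$. If she leaves, the loss is at most $T$. If she stays, it is $O(T^{\alpha(d,k^*)})=o(T^{1-\lambda})$. This proves the upper bound.

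For the lower bound, fix a small $\eta>0$ and apply Proposition~\ref{prop:lower} with $k=k^*-1\ge d-1$ and $T$ large. Condition on $\theta$ and on the randomness of the policy, and suppose that the event in part (ii) holds. The user's decisions to stay are independent of this conditioning, and the real interaction agrees with the one in the proposition until she leaves. If she leaves by time $T_0$, the loss is at least $(1-\eta)(1-k^*\eta)T$.

If the policy would take $k^*$ strikes by time $T_0$, then she leaves by that time with probability at least $1-p^{k^*}=(k^*-o(1))(1-p)$. If it would not, then whether or not she leaves by time $T_0$, the loss is at least $\eta^4T^{\alpha(d,k^*-1)}/(3d^{3/2})$. This exceeds $k^*T^{1-\lambda}$ for large $T$. Both estimates are uniform over policies, so
\[
\liminf_{T\to\infty}\frac{\regret^{\mathrm{geo}}_T(d,p)}{(1-p)T}\ \ge\ k^*\,\bigl(1-2(k^*+1)\eta\bigr)(1-\eta)(1-k^*\eta).
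\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\end{document}
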